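\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\chk}{\mathit{check}}
\newcommand{\fail}{\mathit{fail}}
\newcommand{\solve}{\mathtt{solve}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}

\title{Checking and Searching with One Definite Program:
Lower Bounds for Delay Declarations and Arbitrary Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delay declarations let one set of clauses serve several modes. We show that
for some relations no set of clauses does so efficiently. The example is
finding a path in an acyclic graph given by $N$ facts, one adjacency list per
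vertex. One definite program checks a path in time linear in its length, and
another fails in $O(N\log N)$ steps when there is no path. No definite program
run by SLD-resolution comes close to both. With any delay declarations, and
without floundering, failure in polynomial time forces $N^{1-\varepsilon}$
steps for checking some paths of length $O(\log N)$. Checking in time
polynomial in the length and in $\log N$ forces failure trees of size
$2^{N^{\Omega(1)}}$. If the selection rule is arbitrary, and may even inspect
the whole graph, the two bounds are $N^{1/3-\varepsilon}$ and
$N^{\Omega(\log N)}$. The latter is tight for paths, and for AND/OR graphs it
is again exponential. The bounds need no complexity assumption. They do not
cover \texttt{var/1}, cut or tabling.
\end{abstract}

\section{Introduction}

A logic program defines a relation without saying which arguments are input.
Prolog's left-to-right selection usually suits only some of the possible
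modes, and there are two established remedies. One is to add \emph{delay
declarations}, so that the order of atoms adapts to the data flow at run time.
The other is to produce a version of each predicate for each mode by
reordering clause bodies, as in Mercury~\cite{mercury}. Smaus, Hill and
King~\cite{SHK} showed that the simplest delay construct, the \texttt{block}
declaration, is enough for many programs to terminate in several modes. They
also recorded that the choice between the two remedies was under debate.

Both remedies keep the clauses and change the control, in the sense of
Kowalski~\cite{Kow}. In this paper we ask whether that is always enough. If a
relation has an efficient program for each of two modes, does it have a single
set of clauses that is about as efficient in both, given the right control?
The answer is no, already for paths in a graph.

Let the graph have $N$ vertices and be stored as facts. The textbook program
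checks a given path in time linear in its length, but it may need exponential
time to find that no path exists. A program that first marks the useful
vertices fails in $O(N\log N)$ steps, but it pays this price even when it only
has to check a short path. With \texttt{var/1} one can call whichever program
is appropriate. We prove that no selection rule can have this effect.

The results have three features: (a) they hold for all definite programs;
(b) they hold for all selection rules; (c) they are unconditional.

(a) We do not analyse a given program. The program may use any algorithm and
any data structures. It may depend on $N$, and it may be infinite, so that
built-ins defined by facts are included.

(b) We consider two kinds of selection rule. A \emph{blind} rule sees the
derivation so far, but not the facts that have yet to be used. Delay
declarations and reordering both give blind rules. An \emph{arbitrary} rule
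may inspect the whole graph at no cost. In both cases execution is by
SLD-resolution, so \texttt{var/1}, cut and tabling are excluded.

(c) The cheap mode has no time to read the whole graph. This is what makes
lower bounds possible without complexity assumptions. A cost polynomial in $N$
for \emph{both} modes is attained by the marking program.

Call checking \emph{quick} if its cost is polynomial in the length of the path
and in $\log N$. We prove the following, for every fixed $\varepsilon>0$.
\begin{itemize}
\item Under a blind rule, a program whose failure trees have polynomial size
needs $N^{1-\varepsilon}$ steps to check some paths of length $O(\log N)$. A
program that checks quickly has failure trees of size $2^{N^{\Omega(1)}}$
(Cor.~\ref{blind-cor}).
\item Under arbitrary rules, the corresponding bounds are
$N^{1/3-\varepsilon}$ and $N^{\Omega(\log N)}$, and the second is tight. For
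solutions of AND/OR graphs, a program that checks quickly has failing queries
all of whose SLD-trees have size $2^{N^{\Omega(1)}}$ (Cor.~\ref{any-cor},
Prop.~\ref{savitch}).
\end{itemize}
The second item is the main contribution. It shows that the obstacle lies in
the clauses, so that no richer delay construct can remove it.

Section~\ref{prelims} fixes the concepts and the cost measures.
Section~\ref{versions} gives the programs for the separate modes, and
Section~\ref{hiding} constructs the hard graphs. Sections~\ref{blind}
and~\ref{any} prove the bounds for blind and for arbitrary rules.
Section~\ref{weaken} weakens two assumptions. Section~\ref{related} discusses
related work, and Section~\ref{discussion} concludes.

\section{Basic Concepts and Notation}\label{prelims}

\subsection{Programs and Selection Rules}

We use the standard notions of SLD-resolution~\cite{Apt}. A \textbf{program}
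is a possibly infinite set of definite clauses. The \textbf{size} of an
SLD-tree is its number of nodes. In a mode, $I$ marks an input position and
$O$ an output position. We write $[k]$ for $\{1,\dots,k\}$, and logarithms are
to base~$2$.

We run a program $P$ together with a set of facts $G$ that holds the data. A
\textbf{selection rule} picks a position in the last query of a derivation. It
is \textbf{blind} if this position is a function of the derivation so far,
including the clauses used, and the function is the same for all $G$.

\textbf{Delay declarations} specify a set of \textbf{selectable} atoms that is
closed under instantiation. For example, \texttt{block} declarations make an
atom selectable once certain arguments are non-variable. A derivation is
\textbf{delay-respecting} if it selects only selectable atoms. It
\textbf{flounders} if it reaches a non-empty query in which none is
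selectable. A fully developed tree of delay-respecting derivations in which
nothing flounders is an SLD-tree.

The left-based derivations of~\cite{SHK} leave open the order in which woken
atoms run. Every deterministic way of fixing this order that does not consult
unused facts gives a blind rule. So does every reordering of clause bodies,
even if it depends on the calling context.

\subsection{Graphs and Solutions}

Throughout, $N=2^n$. A \textbf{vertex} is a list of $n$ bits, and vertices are
ordered as binary numbers.

\begin{defi}[graph]
A \textbf{graph} $G$ consists of one fact $\mathtt{node}(v,A)$ for each vertex
$v$. Here $A$ is a list of at most two distinct \textbf{alternatives}, and an
alternative is a list of at most two vertices smaller than $v$. We call $G$ an
\textbf{OR-graph} if every alternative has at most one vertex.
\end{defi}

\noindent
Thus a graph is an acyclic AND/OR graph. An OR-graph is an ordinary acyclic
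graph of out-degree at most two, in which the empty alternative marks an exit.
Programs do not define \texttt{node/2}.

\begin{defi}[solution]
Start with the set $\{v\}$. Repeatedly remove the largest vertex $w$ from the
set, choose an alternative $W$ of $w$, record the pair $w\texttt{-}W$, and add
the vertices of $W$ to the set. If the set becomes empty, the list of recorded
pairs is a \textbf{solution} of $v$, and $v$ is \textbf{solvable}.
\end{defi}

\noindent
In an OR-graph, a solution is a path from $v$ to an exit. The relation to be
programmed is $\solve(v,\sigma)$, which says that $\sigma$ is a solution
of~$v$.

\subsection{Costs}

The following costs refer to a program $P$ and to a class of graphs, which is
either all graphs or all OR-graphs. A cost is infinite if no number qualifies.

\begin{defi}[costs]\label{costs}
$\chk(n,\ell)$ is the least $d$ such that, for every $G$ and every solution
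$\sigma$ of a vertex $v$ of length at most $\ell$, the query
$\solve(v,\sigma)$ has a successful derivation in $P\cup G$ of at most $d$
steps.

$\fail(n)$ is the least $T$ such that, for every $G$ and every unsolvable $v$,
the query $\solve(v,\mathtt S)$ has \emph{some} finitely failed SLD-tree in
$P\cup G$ of size at most $T$. For a blind rule $\beta$, we define
$\fail_\beta(n)$ in the same way, using the trees given by $\beta$.
\end{defi}

\noindent
These measures favour the program. The first counts only one successful
branch, so it bounds from below the time in the modes $\solve(I,I)$ and
$\solve(O,I)$, under any control. The second bounds the time in mode
$\solve(I,O)$ under any clause order, because a failing query explores its
whole tree.

\subsection{Guided Derivations}

A \textbf{proof tree} is a finite ordered tree. Each node carries a clause and
a ground instance of it, and the body atoms of this instance are the heads at
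its children. A successful derivation of $d$ steps for an atom yields a proof
tree with $d$ nodes.

A list of proof trees \textbf{guides} a query if the heads at their roots form
an instance of the query. Suppose that position $p$ is selected, and let $C$
be the clause at the root of the $p$th tree. Then the query can be resolved
with $C$. Replacing that tree by its immediate subtrees gives a list that
guides the resolvent. This is the usual proof that completeness does not
depend on the selection rule~\cite{Staerk}.

\begin{lemma}\label{trace}
Let $t$ be a proof tree in $P\cup G'$ for an instance of
$\solve(v,\mathtt S)$, with at most $d$ nodes. Take a finitely failed SLD-tree
for $\solve(v,\mathtt S)$ in $P\cup G$. Following $t$ in this tree gives a
sequence $(p_1,C_1),\dots,(p_j,C_j)$ of selected positions and clauses, called
the \textbf{trace}, such that
\begin{enumerate}
\item $j\le d$, and $p_i\le d$ for all $i$;
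\item $C_i$ is determined by $t$ and $p_1,\dots,p_i$;
\item $C_1,\dots,C_{j-1}$ lead from the root to a node of the SLD-tree, and
$C_j\in G'\setminus G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each step removes one node from the guiding list, which gives (1). The list
depends only on $t$ and the selected positions, which gives (2). Whenever the
required clause is in $P\cup G$, the SLD-tree has the corresponding child. It
has no successful leaf, so a missing clause is met before the list is
exhausted.
\end{proof}

\section{Programs for One Mode at a Time}\label{versions}

Figure~\ref{naive} transcribes the definition of a solution. The predicate
\texttt{insert} adds vertices to a strictly decreasing list, omitting
repetitions.

\begin{figure}[ht]
\begin{verbatim}
solve(V,S) :- expand([V],S).

expand([],[]).
expand([V|Vs],[V-W|S]) :-
  alt(V,W), insert(W,Vs,Us), expand(Us,S).

alt(V,W) :- node(V,A), member(W,A).
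\end{verbatim}
\caption{The textbook program}\label{naive}
\end{figure}

\begin{propo}\label{two}
Assume left-to-right selection.
\begin{enumerate}
\item For the program in Fig.~\ref{naive} and a solution $\sigma$ of length
$\ell$, the tree for $\solve(\mathtt V,\sigma)$ has size $O(\ell^2n)$, and
size $O(\ell)$ on OR-graphs.
\item There is a finite program for the same relation whose tree for
$\solve(v,\mathtt S)$ has size $O(Nn)$ if $v$ is unsolvable, and size
$sN^{O(1)}$ if $v$ has $s\ge1$ solutions. On OR-graphs it has
$\chk(n,\ell)=O(Nn)$.
\end{enumerate}
\end{propo}

\begin{proof}
(1) All choices are fixed by $\sigma$. The list \texttt{Vs} has at most $\ell$
elements, and on OR-graphs it is empty.

(2) A vertex is solvable if and only if one of its alternatives consists of
solvable vertices. The program visits the vertices in increasing order and
records in a binary trie which are solvable. This is a deterministic
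computation on ground terms, with $O(n)$ steps per vertex. It then runs
\texttt{expand}, testing that each chosen alternative consists of solvable
vertices. Every choice that passes the test extends to a solution, and
solutions have length at most $N$.
\end{proof}

\begin{example}\label{dispatch}
Call the two programs \texttt{verify} and \texttt{find}. One might try to
combine them as follows.
\begin{verbatim}
:- block verify(?,-).            :- block find(-,?).
solve(V,S) :- verify(V,S).       solve(V,S) :- find(V,S).
\end{verbatim}
In the modes $\solve(O,I)$ and $\solve(I,O)$, one clause does the work and the
other flounders. For an unsolvable vertex the query therefore does not fail.
It returns a suspended call to \texttt{verify}, which is the original question
again.
\end{example}

\section{Hiding Rules in a Graph}\label{hiding}

A derivation that checks a solution may also read vertices outside it. In this
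section we construct graphs in which such reading is of no use, provided the
derivation is short.

\begin{defi}[skeleton]
A \textbf{skeleton} of in-degree $a\in\{1,2\}$ is a directed graph on $[k]$ in
which edges lead from smaller to larger nodes, every node has at most $a$
predecessors, and $k$ is the only node without a successor. The \textbf{line}
is the skeleton $1\to2\to\dots\to k$.
\end{defi}

\noindent
Fix a skeleton and integers $d\ge1$ and $m\ge2$. Our standing assumption is
\begin{equation}\label{star}
4dk\,m^{a+1}\le N \qquad\text{and}\qquad \chk(n,(k+1)n)\le d .
\end{equation}
Costs refer to OR-graphs if $a=1$, and to all graphs if $a=2$.

Take propositions $(i,u)$ for $i\in[k]$ and $u\in[m]$, and a further
proposition $g$. A \textbf{rule at level} $i\in[k]$ has a conclusion $(i,u)$
and one premise $(j,u_j)$ for each predecessor $j$ of $i$. The rules at level
$k+1$ are $g\leftarrow(k,u)$. Let $\R$ be the set of all these rules. Then
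\[
|\R|\le(k-1)m^{a+1}+2m\le km^{a+1}.
\]
Each $x\in[m]^k$ picks one rule at each level, by using $(i,x_i)$ for node
$i$. These $k+1$ rules form a set $\R_x$ from which $g$ is derivable.

We now turn rules into graphs. Give each rule $2d$ vertices, its
\textbf{slots}. For each proposition $c$, build a balanced binary tree with
root $c$ whose leaves are the slots of all rules with conclusion $c$. An inner
vertex with children $w,w'$ has the alternatives $[w]$ and $[w']$. A slot is
either \textbf{empty}, with no alternative, or \textbf{filled}, with the list
of the premises of its rule as its only alternative.

This takes fewer than $4d|\R|\le N$ vertices. Number them level by level, with
children before parents. The remaining vertices have no alternatives.

A \textbf{placement} $\kappa$ chooses one slot $\kappa(\rho)$ of each rule
$\rho$. For $\U\subseteq\R$, let $G[\U]$ be the graph in which exactly the
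slots $\kappa(\rho)$ with $\rho\in\U$ are filled. It is an OR-graph if $a=1$.
The vertex $g$ is solvable in $G[\U]$ if and only if it is derivable from
$\U$. Each binary tree has at most $N/2$ leaves, so its branches have at most
$n$ vertices. Hence $g$ has a solution of length at most $(k+1)n$ in
$G[\R_x]$.

\begin{lemma}\label{hide}
Assume (\ref{star}). There are a placement $\kappa$, a set
$X_0\subseteq[m]^k$ with $|X_0|\ge m^k/2$, and proof trees $t_x$ for
$x\in X_0$, such that
\begin{enumerate}
\item $t_x$ is a proof tree in $P\cup G[\R_x]$ for an instance of
$\solve(g,\mathtt S)$, with at most $d$ nodes;
\item for every $\U\subseteq\R$, each clause of $t_x$ that is not in
$P\cup G[\U]$ is the fact for a filled slot $\kappa(\rho)$ with
$\rho\in\R_x\setminus\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every graph of the class in which $g$ has a solution of length at most
$(k+1)n$, fix in advance a proof tree for such a solution with at most $d$
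nodes. Now choose the slots $\kappa(\rho)$ independently and uniformly, and
let $t_x$ be the tree fixed for $G[\R_x]$. It depends only on the slots chosen
for $\R_x$.

Let $X_0$ consist of those $x$ for which $t_x$ uses the fact of no slot
$\kappa(\rho)$ with $\rho\notin\R_x$. Given the choices for $\R_x$, the tree
$t_x$ uses at most $d$ slots of other rules, and each of these is chosen with
probability $1/(2d)$. So $x\in X_0$ with probability at least $1/2$, and some
$\kappa$ has $|X_0|\ge m^k/2$.

Finally, $G[\R_x]$ and $G[\U]$ differ only at the slots $\kappa(\rho)$ with
$\rho$ in $\R_x\setminus\U$ or in $\U\setminus\R_x$. For $x\in X_0$, the tree
$t_x$ uses no slot of the second kind.
\end{proof}

\noindent
From now on, $\kappa$, $X_0$ and $t_x$ are as in this lemma.

\section{Lower Bounds for Delay Declarations}\label{blind}

A blind rule has to commit itself to an order in which the rules of a path are
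examined. We remove the level that it most often examines last.

\begin{theorem}\label{blind-thm}
Consider OR-graphs, a program $P$ and a blind rule $\beta$. Let $k,d\ge1$ and
$m\ge2$ be integers with $4dkm^2\le N$ and $\chk(n,(k+1)n)\le d$. Then
\[
\fail_\beta(n)\ \ge\ \frac{m^k}{2k+2}.
\]
\end{theorem}

\begin{proof}
Assume that $\fail_\beta(n)$ is finite, and use the line as the skeleton. For
$x\in X_0$, let $\xi_x$ be the successful derivation of $\solve(g,\mathtt S)$
that is guided by $t_x$ and selects atoms by $\beta$.

For $i\in[k+1]$, let $\U_i$ consist of all rules not at level $i$. Then $g$ is
unsolvable in $G[\U_i]$. Let $\xi_{x,i}$ be the longest prefix of $\xi_x$
whose clauses are in $P\cup G[\U_i]$. Since $\beta$ is blind, $\xi_{x,i}$
leads to a node of the tree that $\beta$ gives for $G[\U_i]$. That tree is
finitely failed, so the prefix is proper. By Lemma~\ref{hide}, it stops just
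before the first use of the filled slot of the rule of $\R_x$ at level $i$.

Let $i(x)$ be the level for which $\xi_{x,i}$ is longest. The filled slots used
by this prefix are exactly those of the other $k$ rules of $\R_x$. These rules
determine $x$, because $x_j$ occurs at both level $j$ and level $j+1$. Hence
different $x$ with $i(x)=i$ lead to different nodes of the tree for $G[\U_i]$.
For some $i$ there are at least $|X_0|/(k+1)$ such~$x$.
\end{proof}

\begin{coro}\label{blind-cor}
Consider OR-graphs, a program $P$ and a blind rule $\beta$.
\begin{enumerate}
\item If $\fail_\beta(n)\le N^{O(1)}$, then for every $\varepsilon>0$ there is
a constant $b$ with $\chk(n,bn)>N^{1-\varepsilon}$ for all large $n$.
\item If $\chk(n,\ell)\le(\ell n)^{O(1)}$, then
$\fail_\beta(n)\ge2^{N^{\Omega(1)}}$.
\end{enumerate}
\end{coro}

\begin{proof}
(1) Let $\fail_\beta(n)\le N^c$ and $\varepsilon<1$. Put
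$k=\lceil2(c+1)/\varepsilon\rceil$ and $b=k+1$. If
$\chk(n,bn)\le N^{1-\varepsilon}$, then Thm.~\ref{blind-thm} applies with
$d=\lfloor N^{1-\varepsilon}\rfloor$ and
$m=\lfloor(N^\varepsilon/(4k))^{1/2}\rfloor$. It gives
$\fail_\beta(n)=\Omega(N^{c+1})$, which is false for large $n$.

(2) Let $\chk(n,\ell)\le(\ell n)^c$ for an integer $c\ge1$, and put
\begin{equation}\label{params}
k=\lfloor N^{1/(20c)}\rfloor-1,\qquad d=((k+1)n^2)^c,\qquad
m=\lfloor N^{1/4}\rfloor .
\end{equation}
Then $k\le d\le N^{0.05+o(1)}$, and so $4dkm^3\le N$ for large $n$. Now apply
Thm.~\ref{blind-thm}.
\end{proof}

\noindent
By Prop.~\ref{two}\,(2), the exponent in (1) cannot be raised above $1$.

\section{Lower Bounds for Arbitrary Selection Rules}\label{any}

A rule that inspects the graph defeats the preceding argument, since it can
turn to the missing level at once. We therefore need graphs in which the
reason for failure is spread over all levels. We then use the fact that, along
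a short derivation, the rule has only few choices in which to express its
knowledge.

\subsection{The Depth of a Skeleton}

Suppose that some nodes of a skeleton have values $0$ or $1$. There is a
\textbf{conflict at level} $i\in[k]$ if node $i$ has value $0$ and all its
predecessors have value $1$. There is a conflict at level $k+1$ if node $k$
has value $1$. If all nodes have values, there is a conflict at some level.

\begin{defi}[depth]
A questioner asks for the values of nodes, one at a time. The skeleton has
\textbf{depth at least} $h$ if there is an answering strategy under which no
conflict arises while fewer than $h$ nodes have been asked.
\end{defi}

\noindent
Necessarily $h\le k$. The \textbf{pyramid} of height $h$ has the intervals
$[i,j]$ with $1\le i\le j\le h$ as its nodes, numbered by increasing length.
For $i<j$, the predecessors of $[i,j]$ are $[i,j-1]$ and $[i+1,j]$. The next
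lemma is known~\cite{Cook,RM}.

\begin{lemma}\label{depth}
The line with $k$ nodes has depth at least $\lceil\log(k+1)\rceil$. The
pyramid of height $h$ has depth at least $h$. (\emph{Proof in the Appendix})
\end{lemma}

\subsection{From SLD-trees to Dialogues}

A \textbf{colouring} is a function $y:[k]\times[m]\to\{0,1\}$. We regard it as
a truth assignment in which $g$ is false. Let $\U_y$ be the set of rules that
are true under $y$. Then $g$ is unsolvable in $G[\U_y]$.

For $x\in[m]^k$, let $y(x)$ be the assignment that gives node $i$ the value
$y(i,x_i)$. The rule of $\R_x$ at level $i$ is missing from $\U_y$ exactly if
$y(x)$ has a conflict at level $i$.

In a \textbf{dialogue}, Alice knows some $x\in X_0$ and Bob knows a colouring
$y$. Each message is a function of the speaker's input and the earlier
messages.

\begin{lemma}\label{dialogue}
Assume (\ref{star}), $d\ge k$ and $\fail(n)\le T$, and let
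$L=\lceil\log(TN)\rceil$. There is a dialogue of $L$ rounds with the following
properties. In each round, Bob sends one of at most $N^{2d}$ messages and
Alice replies with one bit. Afterwards, Bob names a level at which $y(x)$ has
a conflict.
\end{lemma}

\begin{proof}
For each $y$, fix a finitely failed tree of size at most $T$ for
$\solve(g,\mathtt S)$ in $P\cup G[\U_y]$. Let $\tau(x,y)$ be the trace of
$t_x$ in this tree. By Lemmas~\ref{trace} and~\ref{hide}, its last clause
belongs to a rule of $\R_x\setminus\U_y$, and so it identifies a conflict. It
is therefore enough that Bob learns $\tau(x,y)$.

Fix $y$. A trace is determined by a node of the tree and a rule, so there are
at most $TN$ traces. In a trace, each selected position is determined by the
preceding clauses. No trace is a proper prefix of another, because exactly the
last clause of a trace is missing from $P\cup G[\U_y]$. Thus two different
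traces first differ in a clause. Fix a linear order on all clauses, and order
the traces by the first clause in which they differ.

Bob now performs a binary search among the traces $\tau(x',y)$ with
$x'\in X_0$. To ask whether $\tau(x,y)\le\tau(x',y)$, he sends $x'$ and the
positions $p_1,\dots,p_j$ of $\tau(x',y)$. By Lemma~\ref{trace}\,(2), Alice
can compute the clauses that $t_{x'}$ and $t_x$ prescribe for these positions.
As long as the clauses agree, the two traces are at the same node of Bob's
tree, so the next position is correct for $t_x$ as well. Hence Alice finds the
first difference, or finds that the traces are equal, without knowing $y$.

After $L$ rounds only one trace remains. The number of possible messages is at
most $m^k(d+1)^d\le N^{2d}$.
\end{proof}

\subsection{The Lower Bound}

We shall follow the dialogue while keeping Alice's input well distributed over
all but a few coordinates. Put
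\[
r=60k^2dn^2 .
\]
The \textbf{density} of a set $Y$ of colourings is $|Y|/2^{km}$.

\begin{defi}[spread]
Let $J\subseteq[k]$. A non-empty set $X\subseteq[m]^k$ is
\textbf{$c$-spread outside} $J$ if, for every non-empty
$I\subseteq[k]\setminus J$ and every $u\in[m]^I$, at most $c\,r^{-|I|}|X|$
elements $x\in X$ have $x_I=u$.
\end{defi}

\noindent
Halving a $1$-spread set leaves a $2$-spread set. The next lemma restores the
stronger property by fixing further coordinates, whose colours may be
prescribed.

\begin{lemma}\label{restore}
Let $X$ be $2$-spread outside $J$, and let $Y$ have density at least
$2^{-2kdn^2}$. For each $I\subseteq[k]\setminus J$, let $z^I\in\{0,1\}^I$ be
given. Then there are a possibly empty $I\subseteq[k]\setminus J$, a
$u\in[m]^I$, and sets $X'\subseteq X$ and $Y'\subseteq Y$ such that
\begin{enumerate}
\item $x_I=u$ for all $x\in X'$, the set $X'$ is $1$-spread outside $J\cup I$,
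and $|X'|\ge\frac12r^{-|I|}|X|$;
\item $y(i,u_i)=z^I_i$ for all $y\in Y'$ and $i\in I$, and
$|Y'|\ge(4km)^{-|I|}|Y|$.
\end{enumerate}
(\emph{Proof in the Appendix})
\end{lemma}

\begin{theorem}\label{any-thm}
Let $P$ be a program. Take a skeleton with $k$ nodes, in-degree $a$ and depth
at least $h\ge1$. Let $d\ge k$ and $m\ge2$ satisfy (\ref{star}). Then
\[
\fail(n)\ \ge\ \frac1{4N}\left(\frac{m}{60k^2dn^2}\right)^{h/2}.
\]
\end{theorem}

\begin{proof}
Suppose that $T=\fail(n)$ is smaller. Then $m>r$, and the number $L$ of
Lemma~\ref{dialogue} satisfies
\begin{equation}\label{rounds}
L+1\ <\ \tfrac h2\log(m/r)\ \le\ kn/2 .
\end{equation}
Fix an answering strategy that witnesses depth at least $h$. We maintain
non-empty sets $X$ and $Y$, and the set $J$ of nodes put to the strategy so
far, such that
\begin{itemize}
\item all pairs in $X\times Y$ have produced the same messages;
\item all $x\in X$ agree on $J$;
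\item for all pairs in $X\times Y$, the values of $y(x)$ on $J$ are the answers
of the strategy.
\end{itemize}
To \emph{restore} means to apply Lemma~\ref{restore}, where $z^I$ consists of
the answers that the strategy would give if the nodes of $I$ were asked next,
in increasing order. We then ask the nodes of the resulting $I$, and continue
with $X'$, $Y'$ and $J\cup I$.

Start with $X=X_0$, all colourings, and $J=\emptyset$. Since $|X_0|\ge m^k/2$
and $m>r$, the set $X$ is $2$-spread, and we restore. In each round, restrict
$Y$ to Bob's most frequent message and then $X$ to Alice's most frequent
reply. Now $X$ is $2$-spread outside $J$, and we restore again. At the end,
restrict $Y$ to the level $i$ that Bob names most frequently.

Each of the $L+1$ restrictions of $Y$ costs a factor of at most $N^{2d}$. All
restorations together cost at most $(4km)^k\le N^k$. By (\ref{rounds}), the
density of $Y$ is therefore always at least
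\[
2^{-kdn^2-kn}\ \ge\ 2^{-2kdn^2},
\]
which justifies every use of Lemma~\ref{restore}.

For the final $X$, the $L$ replies and the $L+1$ restorations give
\[
m^{k-|J|}\ \ge\ |X|\ \ge\ \tfrac12m^k\cdot2^{-L}\cdot2^{-(L+1)}r^{-|J|}.
\]
Thus $(m/r)^{|J|}\le4^{L+1}$, and (\ref{rounds}) gives $|J|<h$.

Every pair in $X\times Y$ has a conflict at level $i$. This prescribes the
value of $y(j,x_j)$ for each node $j$ involved in the conflict. Suppose that
such a $j$ is not in $J$. As $X$ is $1$-spread outside $J$, the coordinate
$x_j$ takes at least $r$ values. All $y\in Y$ then have prescribed colours at
$r$ points, so $Y$ has density at most $2^{-r}$, which is too small. Hence all
nodes involved are in $J$. The strategy has produced a conflict after fewer
than $h$ questions, a contradiction.
\end{proof}

\begin{coro}\label{any-cor}
Let $P$ be a program.
\begin{enumerate}
\item On OR-graphs, if $\fail(n)\le N^{O(1)}$, then for every $\varepsilon>0$
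there is a constant $b$ with $\chk(n,bn)>N^{1/3-\varepsilon}$ for all large
$n$.
\item On OR-graphs, if $\chk(n,\ell)\le(\ell n)^{O(1)}$, then
$\fail(n)\ge N^{\Omega(\log N)}$.
\item On all graphs, if $\chk(n,\ell)\le(\ell n)^{O(1)}$, then
$\fail(n)\ge2^{N^{\Omega(1)}}$.
\end{enumerate}
\end{coro}

\begin{proof}
(1) Let $\fail(n)\le N^c$ and $\varepsilon<1/3$. Take
$h=\lceil4(c+2)/\varepsilon\rceil$, the line with $k=2^h-1$ nodes, and
$b=k+1$. Suppose that $\chk(n,bn)\le d=\lfloor N^{1/3-\varepsilon}\rfloor$,
and put $m=\lfloor N^{1/3}\rfloor$. For large $n$, (\ref{star}) holds and
$m/r\ge N^{\varepsilon/2}$. Theorem~\ref{any-thm} gives
$\fail(n)\ge N^{c+1}/4$, a contradiction.

(2), (3) Use the parameters (\ref{params}). For every skeleton with at most
$k$ nodes and large $n$, (\ref{star}) holds. Moreover $r\le N^{0.15+o(1)}$, so
that $m/r\ge N^{0.09}$. For (2), take the line with $k$ nodes, which has depth
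$\Omega(n)$. For (3), take the pyramid of height $\lfloor\sqrt k\rfloor$.
\end{proof}

\subsection{A Matching Program for Paths}

The bound in Cor.~\ref{any-cor}\,(2) is attained by guessing midpoints, as in
Savitch's algorithm~\cite{Sav}. In Fig.~\ref{mid}, the list \texttt{J} serves
only as a counter.

\begin{figure}[ht]
\begin{verbatim}
solve(V,S) :- chain(V,V,S).

chain([],V,[V-[]]) :- alt(V,[]).
chain([_|J],V,S) :- chain(J,V,S).
chain([_|J],V,S) :- seg(J,V,W,S,R), vertex(V,W), chain(J,W,R).

seg([],V,W,[V-[W]|R],R) :- alt(V,[W]).
seg([_|J],V,W,S,R) :-
  seg(J,V,U,S,M), vertex(V,U), seg(J,U,W,M,R).

vertex([],[]).
vertex([_|X],[0|Y]) :- vertex(X,Y).
vertex([_|X],[1|Y]) :- vertex(X,Y).
\end{verbatim}
\caption{Paths by midpoints, with \texttt{alt} as in Fig.~\ref{naive}}
\label{mid}
\end{figure}

\begin{propo}\label{savitch}
On OR-graphs, the program in Fig.~\ref{mid} computes the solutions, with
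$\chk(n,\ell)=O(\ell n)$ and $\fail(n)=N^{O(\log N)}$.
\end{propo}

\begin{proof}
With a counter of length $j$, \texttt{seg} describes the paths of exactly
$2^j$ edges, and \texttt{chain} the paths to an exit of fewer than $2^j$
edges. Every path has fewer than $2^n$ edges. The derivation for a solution of
length $\ell$ has $n+1$ calls to \texttt{chain}, $O(\ell)$ calls to
\texttt{seg} and \texttt{alt}, and $O(\ell n)$ steps for \texttt{vertex}.

Call a \texttt{seg} or \texttt{chain} atom \emph{hopeless} if its counter and
its vertices are ground and there is no path of the kind it describes. For an
unsolvable vertex, the first call to \texttt{chain} is hopeless. Select a
hopeless atom. If its counter is empty, the resulting call to \texttt{alt}
fails in $O(1)$ steps. Otherwise, run the new \texttt{vertex} atom, if there
is one, to completion. This takes $O(N)$ nodes, and each resulting query
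contains a hopeless atom with a shorter counter. Each of the $n$ counter
values thus multiplies the size of the tree by $O(N)$.
\end{proof}

\noindent
This selection rule consults the graph to see which half of a path is
hopeless. By Cor.~\ref{blind-cor}\,(2), no blind rule achieves these costs for
any program.

\section{Floundering and Built-ins}\label{weaken}

\subsection{Accepting Floundered Derivations}

One might decide to read floundering as failure, which would make
Ex.~\ref{dispatch} acceptable in its two modes. This does not help if the mode
$\solve(I,I)$ is to be cheap too, with cost measured by the whole tree. Here a
\textbf{delay tree} is a fully developed tree of delay-respecting derivations,
whose leaves may succeed, fail or flounder.

\begin{propo}\label{flounder}
Let $P$ have delay declarations. Suppose that in every graph of the class,
\begin{enumerate}
\item every solution $\sigma$ of a vertex $v$ of length at most $(k+1)n$ is
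the answer of a successful delay-respecting derivation of
$\solve(v,\mathtt S)$, and $\solve(v,\sigma)$ has a delay tree of size at most
$d$;
\item for unsolvable $v$, the query $\solve(v,\mathtt S)$ has a delay tree of
size at most $T$ without successful leaves.
\end{enumerate}
Then, under the same conditions on the skeleton, $d$ and $m$, the bound of
Thm.~\ref{any-thm} holds for $T$. So does that of Thm.~\ref{blind-thm}, if the
trees in (2) are given by one blind rule.
\end{propo}

\begin{proof}
Let $\xi$ be the derivation in (1), and $t$ its proof tree. A derivation of
$\solve(v,\mathtt S)$ or $\solve(v,\sigma)$ that is guided by $t$ cannot
flounder. To see this, take the unresolved node of $t$ that comes first in
$\xi$. All nodes before it in $\xi$ have been resolved. So its atom is in the
current query, and it is an instance of the atom that $\xi$ selected. Hence it
is selectable.

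It follows that the branch guided by $t$ in the delay tree of
$\solve(v,\sigma)$ succeeds, so $t$ has at most $d$ nodes. It also follows
that Lemma~\ref{trace} holds for $t$ and the trees in (2). If these proof
trees are used in Lemma~\ref{hide}, the proofs of both theorems apply
unchanged.
\end{proof}

\subsection{Built-ins and Ground Calls}

Since programs may be infinite, the theorems cover built-ins that are defined
by facts, as in~\cite{SHK}. More generally, take a deterministic procedure
with ground input that returns a ground result or fails. Suppose that it
consults the graph only by asking for the alternatives of vertices it names.
For each input and each sequence of replies, we can write a clause that calls
\texttt{node} for the next vertex and passes on the reply. A call with $q$
look-ups then becomes a single branch of $O(q+1)$ steps. So the theorems hold
in the presence of such procedures, up to constant factors in the costs,
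provided each look-up counts as a step.

\section{Related Work}\label{related}

\textbf{Smaus}, \textbf{Hill} and \textbf{King}~\cite{SHK} give conditions
under which one program with \texttt{block} declarations terminates in several
modes. \textbf{Pedreschi}, \textbf{Ruggieri} and \textbf{Smaus}~\cite{PRS}
classify programs by the selection rules under which they terminate.
\textbf{Dymetman}~\cite{Dym} studies when both parsing and generation are
finite for a grammar, and \textbf{Kiselyov} et al.~\cite{KBFS} give arithmetic
predicates that terminate in all modes. These works concern termination. The
program in Fig.~\ref{naive} terminates in every mode considered here, so the
obstacle is visible only when steps are counted.

\textbf{Etalle} and \textbf{Mountjoy}~\cite{EM} and
\textbf{Naish}~\cite{Naish} discuss programs that benefit from dynamic
selection. Such examples compare controls for given clauses, whereas our
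bounds range over the clauses as well. The fact used in Prop.~\ref{flounder},
that floundering does not depend on the order of selection, is due to
Naish~\cite{Naish}.

Section~\ref{any} draws on monotone circuit complexity. \textbf{Karchmer} and
\textbf{Wigderson}~\cite{KW} introduced the game between a path and a cut. The
rules $\R$, the colourings and the question game are those of \textbf{Raz} and
\textbf{McKenzie}~\cite{RM}. Lemma~\ref{restore} and its use in
Thm.~\ref{any-thm} adapt the simulation arguments of \textbf{G\"o\"os},
\textbf{Pitassi} and \textbf{Watson}~\cite{GPW} and of \textbf{Lovett} et
al.~\cite{LMMPZ}, with the two players' messages counted separately as
in~\cite{MNSW}. Lemma~\ref{sunflower} is a weak, elementary form of the
estimates for spread families in~\cite{ALWZ}.

The circuit bounds do not apply to programs directly. A program can observe
that a slot is empty, so it need not be monotone in the rules, and each graph
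may have its own SLD-tree. Lemmas~\ref{hide} and~\ref{dialogue} deal with
these two points. The first is similar in spirit to the random restrictions by
which \textbf{Jukna} and \textbf{Lingas}~\cite{JL} handle circuits whose terms
contain few negations.

\textbf{Alekhnovich} et al.~\cite{ABBIMP} prove lower bounds for a model of
backtracking that restricts how an algorithm may process its input. Our
programs are not restricted in this way, and Prop.~\ref{two}\,(2) uses dynamic
programming. It is the demand for a second, cheap mode that rules such
algorithms out.

\section{Discussion and Future Work}\label{discussion}

A successful derivation for one mode is available in every more general mode,
whatever the control. If there are short derivations for checking, then a
failing search has to dispose of all their beginnings. We have shown that this
alone can force large SLD-trees.

For the debate recorded in~\cite{SHK}, this means that delay declarations and
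reordered versions share a limit. For the relations studied here, good
performance in both modes needs different \emph{clauses} for the two modes, or
a mechanism outside SLD-resolution.

Tabling~\cite{TS} is such a mechanism. If \texttt{expand} is tabled, the
program in Fig.~\ref{naive} fails on an OR-graph after $O(N)$ calls and still
checks quickly. We do not know whether some other relation defeats tabling in
the same way. We also leave open whether the exponent $1/3$ in
Cor.~\ref{any-cor}\,(1) can be raised to $1$, as it can for blind rules.

\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{depth}.} The line with $k$ nodes has depth at
least $\lceil\log(k+1)\rceil$. The pyramid of height $h$ has depth at least
$h$.

\begin{proof}
For the line, maintain $p<q$, initially $p=0$ and $q=k+1$. Answer $1$ for
nodes $i\le p$ and $0$ for nodes $i\ge q$. For $p<i<q$, either answer $1$ and
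put $p=i$, or answer $0$ and put $q=i$, whichever leaves $q-p$ larger. Each
question at most halves $q-p$, and a conflict requires $q-p=1$.

For the pyramid, call a path from a node $[i,i]$ to $[1,h]$ \emph{free} if
none of its nodes has been answered $1$. Answer $1$ unless this would leave no
free path. Then there is always a free path, and every node answered $0$ lies
on every free path. So the answers agree with the assignment that is $0$ on a
free path and $1$ elsewhere. The only conflict of that assignment is at the
start of the path.

If the answers contain a conflict, then some $[s,s]$ has therefore been
answered $0$, and all free paths start there. Fix a free path $F$. For $i<s$,
take the segment $[i,i],[i,i+1],\dots$ up to, but excluding, its first node on
$F$. For $j>s$, take $[j,j],[j-1,j],\dots$ in the same way. Each of these
$h-1$ segments contains a node answered $1$, since otherwise it would begin a
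free path.

Segments of the same kind are disjoint. If the segments for $i<s$ and $j>s$
shared the node $[i,j]$, then $F$ would contain nodes $[i,j']$ with $j'>j$ and
$[i',j]$ with $i'<i$. This is impossible, as the intervals on $F$ are nested.
Together with $[s,s]$, at least $h$ nodes have been asked.
\end{proof}

For Lemma~\ref{restore} we need an estimate. A \textbf{pattern} $A$ prescribes
colours on a non-empty set $\mathrm{dom}\,A\subseteq[k]\times[m]$ of at most
$k$ points. We write $|A|$ for the number of these points.

\begin{lemma}\label{sunflower}
Let $e\ge1$ be an integer, and let $w$ be a probability distribution on a set
of patterns. Suppose that for every non-empty set $S$ of points, the patterns
with $S\subseteq\mathrm{dom}\,A$ have total weight at most $(5ke)^{-|S|}$.
Then the colourings that match none of the patterns have density at most
$2^{-e}$.
\end{lemma}

\begin{proof}
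Put each point independently and uniformly into one of $e$ classes, and choose
a uniform colouring $y$. For a class $c$, let $Z_c$ be the sum of
$w(A)(2e)^{|A|}$ over the patterns $A$ that lie entirely in class $c$ and are
matched by $y$. Then $\mathbb E[Z_c]=1$, and
\begin{align*}
\mathbb E[Z_c^2]
&\le\sum_{A,B}w(A)\,w(B)\,(2e)^{|\mathrm{dom}\,A\,\cap\,\mathrm{dom}\,B|}\\
&\le\sum_Aw(A)\sum_{S\subseteq\mathrm{dom}\,A}(2e)^{|S|}(5ke)^{-|S|}
\ \le\ \Bigl(1+\frac2{5k}\Bigr)^k\ <\ \frac32 .
\end{align*}
By Chebyshev's inequality, $Z_c=0$ has probability at most $1/2$.

Hence we can fix the classes so that the probabilities
$\pi_c=\Pr_y[Z_c=0]$ have average at most $1/2$. For fixed classes these $e$
events are independent, because they concern disjoint sets of points. A
colouring that matches no pattern belongs to all of them. By the inequality of
the arithmetic and geometric means, $\prod_c\pi_c\le2^{-e}$.
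\end{proof}

\begin{proof}[Proof of Lemma~\ref{restore}]
We remove parts from $X$ as long as the remainder $X^\circ$ has at least
$|X|/2$ elements. Choose a maximal $I\subseteq[k]\setminus J$ for which some
$u\in[m]^I$ satisfies
\[
|\{x\in X^\circ: x_I=u\}|\ \ge\ r^{-|I|}|X^\circ| .
\]
Such an $I$ exists, since the empty set qualifies. The set on the left is the
next part. By maximality it is $1$-spread outside $J\cup I$, so every part
satisfies~(1). If some part has $I=\emptyset$, take it as $X'$ and put $Y'=Y$.

Otherwise, associate with each part the pattern that gives the colour $z^I_i$
to $(i,u_i)$ for all $i\in I$. Different parts have different pairs $(I,u)$,
because no $x$ with $x_I=u$ remains once the part is removed. It is enough to
find a part whose pattern is matched by at least $(4km)^{-|I|}|Y|$ elements
of~$Y$.

Suppose that there is none. There are at most $(km)^s$ pairs $(I,u)$ with
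$|I|=s$. So at most $\sum_{s\ge1}4^{-s}|Y|=|Y|/3$ elements of $Y$ match some
pattern. The colourings that match none then have density at least
\[
\tfrac23\cdot2^{-2kdn^2}\ >\ 2^{-e},\qquad\text{where } e=3kdn^2 .
\]

On the other hand, give each pattern a weight proportional to the size of its
part. The parts cover more than half of $X$. If the domain of a pattern
contains $S$, then every $x$ in its part has $x_i=u_i$ for all
$(i,u_i)\in S$. As $X$ is $2$-spread outside $J$, the patterns whose domain
contains a given non-empty $S$ have weight at most
\[
4r^{-|S|}\ \le\ (r/4)^{-|S|}\ =\ (5ke)^{-|S|}.
\]
By Lemma~\ref{sunflower}, the colourings that match no pattern have density at
most $2^{-e}$, a contradiction.
\end{proof}

\end{document}
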